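# Limit Laws for *k*-means Stability without a Hessian Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Stability methods choose the number of clusters by comparing clusterings of independent samples. Shamir and Tishby found the limit law of the resulting *k*-means instability, scaled by the square root of the sample size $m$, for a regular density and an objective with invertible Hessian. We remove both assumptions. At a strict local optimum of any distribution with finite variance and full-rank clusters, the instability is asymptotically equivalent to that of the population problem under a Gaussian linear perturbation. The optimum may be arbitrarily flat, and the objective need not be twice differentiable. We deduce the correct scaling, the limit law, and convergence of the expected instability whenever the objective is definable in an o-minimal structure. In particular, optimal *k*-means has a non-degenerate instability limit for every finite Gaussian mixture and every $k\ge2$, with no further hypothesis. The exponent of $m$ in the scaling is then either $1/2$ or at most $1/4$. We also construct a continuous density for which no scaling gives a non-trivial limit.

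**Keywords** Clustering, Stability, Model Selection, Nonstandard Asymptotics

## 1 Introduction

A common way to judge a clustering model is to fit it to two independent samples and measure how much the results disagree. For *k*-means, this disagreement tends to zero whenever the population optimum is unique, however poorly the model describes the data (Ben-David et al. 2006). In large samples, the information therefore lies in the speed at which it vanishes and in its fluctuations at that scale.

Shamir and Tishby (2010, Thm. 1) determined both in the regular case. They assume that the algorithm converges to a local optimum, that the data have a continuous density with a radial envelope, and that the Hessian $\Gamma$ of the objective is invertible. Then $\sqrt m$ times the disagreement converges in distribution to a seminorm of a Gaussian vector. Their proof extends the central limit theorem of Pollard (1982). Their treatment of other clustering methods (Shamir and Tishby 2008) works at the same scale.

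Invertibility of $\Gamma$ is a real restriction. This matrix is a positive term, given by the cluster masses, minus a term given by the density on the cluster boundaries. It degenerates when the boundaries carry enough mass, and models with heavy boundaries are the ones stability is meant to detect. Ben-David and von Luxburg (2008) bound instability through the mass near the boundaries, but do not give limit laws. The closest work on the singular case is by Radchenko (2008). He derives limit laws for M-estimators whose risk has a prescribed expansion into homogeneous terms, and applies them to a *k*-means example built from double exponential laws. His method also resolves the faster components of the estimator, but the expansion has to be established for each distribution.

In this paper we prove a limit theorem that needs no expansion, no density and no growth condition. It rests on two observations. First, optimality alone forces the mass within distance $t$ of the cluster boundaries to be $O(t)$. A bound of this form, with a small constant, is a hypothesis in Levrard (2015), and its qualitative version is classical (Graf and Luschgy 2000). Second, the convex conjugate of the objective has convergent rescalings even when the objective is irregular. Comparison with a linearly perturbed problem is a known technique in stochastic programming, under second-order growth conditions (Shapiro 1993). Working with the conjugate removes the need for such conditions.

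We then use o-minimality to show that the limit exists. Portales et al. (2024) used this theory for a different *k*-means question, the convergence of Lloyd's iterates for subanalytic densities.

Sec. 2 fixes notation, and Sec. 3 states the general results. Sec. 4 treats Gaussian mixtures, Sec. 5 gives examples with rates $m^{-1/6}$ and $m^{-1/4}$, and Sec. 6 shows that a limit law can fail to exist. Proofs are in Sec. 7, apart from a definability lemma that is proved in the appendix. Sec. 8 concludes.

## 2 Problem Setting and Notation

Let $X$ have law $P$ on $\mathbb R^n$, let $P_m$ be the empirical measure of $m$ independent copies, and put $\varepsilon=m^{-1/2}$. We write $Pf=\int f\,dP$, and $|\cdot|$ is the Euclidean norm. The positive constants $C$ and $\kappa$ may change from line to line. All selections of minimizers are taken to be measurable.

Fix $k\ge2$. For centroids $c=(c_1,\dots,c_k)\in\mathbb R^{nk}$, set
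$$f_c(x)=\min_i|x-c_i|^2,\qquad W(c)=Pf_c,\qquad \hat W(c)=P_mf_c .$$
The label $L_c(x)$ is the smallest index attaining the minimum. The margin $\delta_c(x)$ is the difference between the two smallest of the numbers $|x-c_i|^2$. The distance between two clusterings is
$$d(c,c')=P(L_c\ne L_{c'}).$$
Let $\Delta(c,x)\in\mathbb R^{nk}$ have $i$-th block $2(x-c_i)\mathbf 1\{L_c(x)=i\}$. The standard *k*-means algorithm returns a *fixed point*, meaning a solution of $P_m\Delta(c)=0$.

Our standing assumption is the following.

**(A)** $\mathbb E|X|^2<\infty$, the point $\mu$ is a strict local minimizer of $W$ with distinct centroids, and each matrix $V_i=4\,\mathbb E[(X-\mu_i)(X-\mu_i)^\top;L_\mu(X)=i]$ has full rank.

Let $V$ be block diagonal with blocks $V_i$, and let $Z,Z'$ be independent $\mathcal N(0,V)$ vectors. Put $\Phi(h)=W(\mu+h)-W(\mu)$. Choose a small closed ball $B=\{|h|\le b\}$ on which the centroids of $\mu+h$ stay distinct and $\Phi(h)>0$ for $h\neq0$. Define
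$$\psi(z)=\max_{h\in B}\{z\cdot h-\Phi(h)\},\qquad \rho(t)=\max\{|h|:h\in B,\ \Phi(h)\le t|h|\},$$
and let $T(z)$ be a maximizer in the definition of $\psi(z)$. Thus $T(z)$ is the displacement of the optimum under a linear perturbation $z$, and $\rho$ measures how flat the optimum is. We have $|T(z)|\le\rho(|z|)$, and $\rho(t)\to0$ as $t\to0$. For small arguments these objects do not depend on $b$.

Unless stated otherwise, $\hat c$ minimizes $\hat W$ over $\mu+B$. If $\mu$ is the unique global optimum up to relabeling, this covers the global empirical optimum with probability tending to one (Pollard 1981). With $\hat c'$ an independent copy of $\hat c$, the *instability* and its *Gaussian model* are
$$D_m=d(\hat c,\hat c'),\qquad D_m^*=d\big(\mu+T(\varepsilon Z),\,\mu+T(\varepsilon Z')\big).$$
A positive sequence $(r_m)$ is *admissible* if $\rho(K\varepsilon)=O(r_m)$ for every $K>0$.

Some statements use one of two further conditions.

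**(T)** $\displaystyle\lim_{R\to\infty}\limsup_{t\downarrow0}\ t^{-1}\,\mathbb E\big[|X|;\ |X|>R,\ \delta_\mu(X)\le t(1+|X|)\big]=0$.

**(R)** $P$ has a continuous density $p(x)\le g(|x|)$, where $g$ is bounded and nonincreasing and $\int_0^\infty r^ng(r)\,dr<\infty$.

Condition (R) is the regularity assumption of Shamir and Tishby. Condition (T) holds for every distribution with bounded support, for every distribution on the line, and under (R).

Suppose that $P$ has a continuous density $p$ in a neighborhood of the boundary set $\{\delta_\mu=0\}$. Let $F_{ij}$ be the set of points whose nearest centroids are exactly $\mu_i$ and $\mu_j$. Let $a_{ij}(x)\in\mathbb R^{nk}$ have $i$-th block $\mu_i-x$, $j$-th block $x-\mu_j$, and zeros elsewhere. With $dS$ denoting surface measure (counting measure if $n=1$), define the seminorm
$$s(u)=\sum_{i<j}\int_{F_{ij}}\frac{|a_{ij}(x)\cdot u|}{|\mu_i-\mu_j|}\,p(x)\,dS .$$
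Under (R), the function $W$ is $C^2$ near $\mu$ (Lemma 4), and its Hessian $\Gamma$ at $\mu$ satisfies
$$\tfrac12u^\top\Gamma u=\sum_iP(L_\mu=i)\,|u_i|^2-\sum_{i<j}\int_{F_{ij}}\frac{(a_{ij}(x)\cdot u)^2}{|\mu_i-\mu_j|}\,p(x)\,dS. \tag{1}$$

Finally, a function is *definable* if its graph belongs to an o-minimal expansion of the real field. Semialgebraic functions are the simplest examples. We use the following standard facts (van den Dries 1998). Definability is preserved by first-order constructions, and selections can be made definably. Definable functions are piecewise $C^1$, and definable $C^1$ functions have finitely many critical values. A definable function of one variable is monotone on some interval $(0,t_0)$.

## 3 Asymptotic Behavior at a General Optimum

Our main result reduces the sampling problem to its Gaussian model.

**Theorem 1** *Assume (A).*

*(a) The samples can be coupled with $Z,Z'$ so that, for every admissible $(r_m)$,*
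$$\hat c=\mu+T(\varepsilon Z)+o_p(r_m),\qquad D_m=D_m^*+o_p(r_m).$$

*(b) The sequence $(\hat c-\mu)/r_m$ is tight if and only if $(r_m)$ is admissible.*

*(c) Assume also (T) and $\inf_m\sqrt m\,r_m>0$. Then each of $D_m/r_m$ and $D_m^*/r_m$ is tight if and only if $(r_m)$ is admissible. Hence one converges in distribution if and only if the other does, and the limits agree.*

Parts (b) and (c) show that admissibility is necessary as well as sufficient. For example, under (T), the quantity $\sqrt m\,D_m$ is tight exactly when $\Phi(h)\ge\kappa|h|^2$ on $B$.

The next theorem identifies the scaling and the limit.

**Theorem 2** *Assume (A), and let $P$ have a continuous density near $\{\delta_\mu=0\}$. Suppose that*
$$\Psi(z)=\lim_{t\downarrow0}\frac{\psi(tz)}{t\rho(t)} \tag{2}$$
*exists and is finite for every $z$. Then $\rho$ is regularly varying at $0$ with some index $\beta\in[0,1]$, and*
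$$\frac{D_m}{\rho(m^{-1/2})}\ \xrightarrow{\ d\ }\ s\big(\nabla\Psi(Z)-\nabla\Psi(Z')\big). \tag{3}$$
*The expectations converge as well. If (R) holds and $\Gamma$ is singular, then $\sqrt m\,\rho(m^{-1/2})\to\infty$ and the limit in (3) is non-constant.*

*Hypothesis (2) holds whenever $\Phi$ is definable on $B$. It also holds whenever $\Phi(h)=\frac12h^\top\Gamma h+o(|h|^2)$ with $\Gamma$ positive definite.*

In the last case, the theorem reads
$$\sqrt m\,D_m\xrightarrow{\ d\ }\sqrt2\,s(\Gamma^{-1}Z),\qquad
\sqrt m\,\mathbb ED_m\to\frac2{\sqrt\pi}\sum_{i<j}\int_{F_{ij}}\frac{|V^{1/2}\Gamma^{-1}a_{ij}(x)|}{|\mu_i-\mu_j|}\,p(x)\,dS. \tag{4}$$
The first limit is that of Shamir and Tishby. They compute its mean, and the second limit shows that the expected instability converges to it.

Their theorem allows arbitrary consistent fixed points, and our results extend to these under a convexity condition. Assume (R), and let $N=\ker\Gamma$. By the implicit function theorem, there is a $C^1$ map $v$ from a neighborhood of $0$ in $N$ to $N^\perp$, with $v(0)=0$ and $\nabla\Phi(u+v(u))\in N$. We call $\varphi(u)=\Phi(u+v(u))$ the *reduced objective*.

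**Theorem 3** *Assume (A), and let $\hat c$ be any, possibly randomized, fixed point with $\hat c\to\mu$ in probability.*

*(a) Suppose that $\Phi$ is convex on $B$, or that (R) holds and $\varphi$ is convex near $0$. Then Thm. 1(a) remains valid, and so does (3) under the hypotheses of Thm. 2. Under (R), convexity of $\varphi$ is automatic if $\Gamma$ is invertible, or if $\Phi$ is definable and $\dim\ker\Gamma=1$.*

*(b) If (R) holds and $\Phi$ is definable, then $D_m=O_p(\rho(m^{-1/2}))$, whatever the rank of $\Gamma$.*

The limit theorem of Shamir and Tishby is the case of part (a) in which (R) holds and $\Gamma$ is invertible.

## 4 Factors Determining the Rate for Gaussian Mixtures

Definability can be checked once for a whole family of distributions. Finite parametric integrals of globally subanalytic functions are definable (Comte et al. 2000), so $W$ is definable for every semialgebraic density with finite variance. Lemma 5 gives the same conclusion for Gaussian mixtures.

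For these mixtures we can dispense with (A) as well. Let $\bar d(c,c')$ be the minimum of $d(c,c')$ over relabelings of $c'$. Let $\bar D_m$ be this distance between global minimizers of $\hat W$ for two independent samples.

**Theorem 4** *Let $P$ be any finite mixture of non-degenerate Gaussians on $\mathbb R^n$, and let $k\ge2$. There is a sequence $(r_m)$ such that $\bar D_m/r_m$ converges in distribution to a non-constant limit, and its expectation converges to that of the limit. Counting optima up to relabeling, the possibilities are as follows.*

1. *The optimum of $W$ is unique and $\Gamma$ is invertible. Then $r_m=m^{-1/2}$, and the limit is given by (4).*
2. *The optimum is unique and $\Gamma$ is singular. Then $r_m=\rho(m^{-1/2})=m^{-\beta/2+o(1)}$ with $\beta\le1/2$, and the limit is given by (3).*
3. *The optimum is not unique. Then $r_m=1$, and the limit is $\bar d(c^*,c^{*\prime})$. Here $c^*$ minimizes, over the set of optima, a centered Gaussian process with covariance $\operatorname{Cov}(f_c(X),f_{c'}(X))$, and $c^{*\prime}$ is an independent copy.*

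*The conclusions of cases 1 and 2 also hold for $D_m$ at every strict local optimum.*

By (1), a large boundary density pushes $\Gamma$ towards singularity. While $\Gamma$ remains invertible, this affects only the constant in front of $m^{-1/2}$. Once $\Gamma$ is singular, the exponent drops to $1/4$ or less. In particular, a model in case 1 has asymptotically negligible expected instability compared with a model in case 2 or 3.

Case 3 is included to complete the classification. Ben-David et al. (2007) proved that multiple optima cause instability for finitely supported laws, and our argument for this case is the standard one from stochastic programming (Shapiro 1991).

## 5 Examples

The calculations for both examples are in Sec. 7.5. Both have a one-dimensional kernel, so by Thm. 3 the limit laws hold for every fixed point that converges to $\mu$.

**Example 1.** Let $P=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,\sigma^2)$, where $\sigma\approx4.035$ solves $(1+\sigma)^2=2\pi\sigma$. For $k=2$, the pair $\mu=(-\sqrt\sigma,\sqrt\sigma)$ is a strict local optimum. With $Y,Y'$ independent standard normal variables and real cube roots,
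$$m^{1/6}D_m\xrightarrow{\ d\ }\frac12\left(\frac{3\sqrt{\pi-2}}{\pi-3}\right)^{1/3}\big|Y^{1/3}-Y'^{1/3}\big| .$$

**Example 2.** There is a mixture of five spherical Gaussians in the plane for which the four points $(\pm1,\pm1)$ form a strict local optimum and $m^{1/4}D_m$ has a non-constant limit. Thus the bound $\beta\le1/2$ for local optima is sharp. A smooth function cannot grow cubically at a minimum. Here the density is analytic, but four clusters meet at a point, and this produces a term $|t|^3$ in the objective.

## 6 A Negative Result on Limit Laws

Under (A) and (R) alone, there is no gap in the exponents, and there need not be a limit law. This is why Thm. 1 takes the form of an equivalence.

**Theorem 5** *Let $n=1$ and $k=2$, and consider continuous, compactly supported densities satisfying (A).*

*(a) For every $\alpha\in(0,1/2)$, there is one for which $m^\alpha D_m$ has a non-constant limit law.*

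*(b) There is one for which, whatever the positive sequence $(r_m)$, the only possible limit law of $D_m/r_m$ is the point mass at zero.*

## 7 Proofs

### 7.1 Proof of Thm. 1

The proof has three steps.

1. The distance $d$ is Lipschitz at every optimum of a linearly perturbed objective (Lemma 1).
2. Sampling acts on the objective as a linear perturbation, up to a smaller error (Lemma 2).
3. This error is negligible, because convex functions are differentiable almost everywhere (Lemma 3).

For $i=L_c(x)$, define the gain from relabeling $x$ after a displacement $h$ by
$$G_c(h,x)=|x-c_i-h_i|^2-f_{c+h}(x)\ge0 .$$
Expanding the square gives
$$f_{c+h}(x)-f_c(x)=-h\cdot\Delta(c,x)+|h_i|^2-G_c(h,x), \tag{5}$$
and therefore
$$W(c+h)-W(c)\le-h\cdot P\Delta(c)+|h|^2-PG_c(h). \tag{6}$$
The same inequality holds for $P_m$, and it shows that interior minimizers of $\hat W$ are fixed points.

If $c$ and $c+h$ lie in $\mu+B$, each squared distance changes by at most $C|h|(1+|x|)$. Hence
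$$\mathbf 1\{L_{c+h}(x)\ne L_c(x)\}+\frac{G_c(h,x)}{|h|(1+|x|)}\le C\,\mathbf 1\{\delta_c(x)\le C|h|(1+|x|)\}. \tag{7}$$

**Lemma 1** *Suppose that $h_0$ minimizes $\Phi(h)-z\cdot h$ over $B$, and that $|h_0|\le b/2$. Put $c=\mu+h_0$. Then $P\Delta(c)=-z$, and for all $t>0$ and $c'\in\mu+B$,*
$$\mathbb E\big[1+|X|;\ \delta_c(X)\le t(1+|X|)\big]\le Ct,\qquad d(c,c')\le C|c-c'| .$$
*The constant $C$ does not depend on $z$ or $h_0$.*

*Proof* For $|h|\le b/2$, the left side of (6) is at least $z\cdot h$. Letting $h\to0$ in every direction gives $P\Delta(c)=-z$. Substituting this back gives
$$PG_c(h)\le|h|^2\qquad(|h|\le b/2). \tag{8}$$

Let $x$ have label $i$, and let $c_j$ be the nearest of the other centroids. Then $|x-c_j|\ge|c_i-c_j|/2$ and $|x-c_j|\ge|x|-|c_j|$. So there is a signed coordinate vector $e$ of $\mathbb R^{nk}$, supported in block $j$, with $(x-c_j)\cdot e_j\ge\kappa(1+|x|)$. Here $\kappa$ depends only on $\mu$ and $B$. For $\tau>0$,
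$$G_c(\tau e,x)\ge2\kappa\tau(1+|x|)-\tau^2-\delta_c(x).$$
If $\tau\le\min(b,\kappa)/2$ and $\delta_c(x)\le\kappa\tau(1+|x|)$, the right side is at least $\kappa\tau(1+|x|)/2$. Summing (8) over the $2nk$ signed coordinate vectors, we get
$$\frac{\kappa\tau}2\,\mathbb E\big[1+|X|;\ \delta_c(X)\le\kappa\tau(1+|X|)\big]\le2nk\,\tau^2 .$$
This is the first bound for small $t$, and for other $t$ it is trivial. The second bound follows from (7). □

Taking $z=h_0=0$ shows that $P\Delta(\mu)=0$, $P(\delta_\mu=0)=0$ and $\Phi(h)\le|h|^2$. In particular,
$$\rho(t)\ge\min(t,b). \tag{9}$$

Write $\mathbb G_m=\sqrt m(P_m-P)$ and $Z_m=\mathbb G_m\Delta(\mu)$. By the central limit theorem, $Z_m\to Z$ in distribution. We realize this convergence almost surely by Skorokhod's theorem, and then draw each sample from its conditional law given $Z_m$. We do the same, independently, for the second sample. This is the coupling in the theorem.

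We use the following maximal inequality. If a class $\mathcal F$ of functions is jointly semialgebraic in its parameter and in $x$, then it is a VC-subgraph class (van den Dries 1998, Ch. 5). Any subclass $\mathcal F'$ with envelope $H$ then satisfies
$$\mathbb E\sup_{f\in\mathcal F'}|\mathbb G_mf|^2\le C\,PH^2, \tag{10}$$
where $C$ depends only on the VC index of $\mathcal F$ (van der Vaart and Wellner 1996, Thms. 2.6.7 and 2.14.1).

**Lemma 2** *For $h\in B$,*
$$\Phi_m(h):=\hat W(\mu+h)-\hat W(\mu)=\Phi(h)-\varepsilon Z_m\cdot h+\varepsilon|h|R_m(h), \tag{11}$$
*where $R_m(h_m)=o_p(1)$ whenever $h_m=o_p(1)$. The variables $M_m=|Z_m|+\sup_B|R_m|$ are bounded in $L^2$. Moreover, every fixed point with $\hat c\to\mu$ in probability satisfies*
$$-P\Delta(\hat c)=\varepsilon(Z+o_p(1)). \tag{12}$$

*Proof* By (5), equation (11) holds with $R_m(0)=0$ and, for $h\neq0$,
$$R_m(h)=\mathbb G_m\big[(|h_{L_\mu}|^2-G_\mu(h))/|h|\big].$$
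The functions in brackets form a semialgebraic family, as do the coordinates of $\Delta(\mu+h)-\Delta(\mu)$. By (7), for $|h|\le t$ all of them are bounded by
$$H_t(x)=2t+C(1+|x|)\,\mathbf 1\{\delta_\mu(x)\le Ct(1+|x|)\}.$$
We have $PH_b^2<\infty$, and $PH_t^2\to0$ as $t\to0$ by dominated convergence. Now (10) gives the claims about $R_m$ and $M_m$. For a fixed point, it also gives $-P\Delta(\hat c)=\varepsilon\,\mathbb G_m\Delta(\hat c)=\varepsilon(Z_m+o_p(1))$. □

**Lemma 3** *Let $\psi_m$ be locally uniformly bounded convex functions on a Euclidean space, and let $Y$ be a random vector with a density. Suppose that $Y_m=Y+o_p(1)$, that $\eta_m=o_p(1)$, and that random vectors $u_m$ satisfy*
$$\psi_m(y)\ge\psi_m(Y_m)+u_m\cdot(y-Y_m)-\eta_m\quad\text{for all }y. \tag{13}$$
*Then $u_m\to\nabla\Psi(Y)$ in probability along any subsequence on which $\psi_m\to\Psi$ pointwise. Any two sequences $(u_m)$ of this kind, for the same $\psi_m$ and $Y$, differ by $o_p(1)$.*

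*Proof* Pointwise convergence of finite convex functions is locally uniform, and $\Psi$ is differentiable almost everywhere (Rockafellar 1970, Thms. 10.8 and 25.5). Given any subsequence, pass to a further one on which $Y_m\to Y$ and $\eta_m\to0$ almost surely. For a signed coordinate vector $e$ and $\tau>0$, take $y=Y_m+\tau e$ in (13). This gives
$$\limsup_m\,u_m\cdot e\le\frac{\Psi(Y+\tau e)-\Psi(Y)}\tau .$$
Letting $\tau\downarrow0$ and using both signs of $e$ proves the first claim. The second follows because every subsequence of $(\psi_m)$ has a pointwise convergent subsequence (Rockafellar 1970, Thm. 10.9). □

We now prove part (a). Put $\hat h=\hat c-\mu$. Since $\Phi_m(\hat h)\le0$, equation (11) gives $\Phi(\hat h)\le\varepsilon M_m|\hat h|$. Therefore
$$|\hat h|\le\rho(\varepsilon M_m). \tag{14}$$
Thus $\hat h$ is both $o_p(1)$ and $O_p(r_m)$, and the same holds for $T(\varepsilon Z_m)$.

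The convex functions $\psi_m(y)=\psi(\varepsilon y)/(\varepsilon r_m)$ satisfy $0\le\psi_m(y)\le|y|\rho(\varepsilon|y|)/r_m$, so they are locally uniformly bounded. The inequality $\Phi_m(\hat h)\le\Phi_m(T(\varepsilon Z_m))$ and Lemma 2 give
$$\varepsilon Z_m\cdot\hat h-\Phi(\hat h)\ge\psi(\varepsilon Z_m)-o_p(\varepsilon r_m).$$
Also $\psi(\varepsilon y)\ge\varepsilon y\cdot\hat h-\Phi(\hat h)$ for every $y$. Together, these show that $u_m=\hat h/r_m$ satisfies (13) with $Y_m=Z_m$.

The vector $T(\varepsilon Z)/r_m$ satisfies (13) with $Y_m=Z$ and $\eta_m=0$. By Lemma 3, $\hat h-T(\varepsilon Z)=o_p(r_m)$. Applying Lemma 1 at $h_0=T(\varepsilon Z)$ gives $d(\hat c,\mu+T(\varepsilon Z))=o_p(r_m)$. The triangle inequality for $d$ completes the proof of (a).

For admissible $(r_m)$, tightness in (b) and (c) follows from (14), from $|T(z)|\le\rho(|z|)$, and from the following consequence of Lemma 1:
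$$d(\mu+h,\mu+h')\le C(|h|+|h'|). \tag{15}$$

For the converses, suppose that $\rho(K\varepsilon)/r_m\to\infty$ along a subsequence, and work along it. Choose $h_m$ with $|h_m|=\rho(K\varepsilon)$ and $\Phi(h_m)\le K\varepsilon|h_m|$. Since $Z$ has full support, with probability bounded away from zero we have both $Z_m\cdot h_m\ge(K+2)|h_m|$ and $|R_m(h_m)|\le1$. On this event,
$$-\varepsilon M_m|\hat h|\le\Phi_m(\hat h)\le\Phi_m(h_m)\le-\varepsilon|h_m| .$$
As $M_m$ is tight, $|\hat h|\ge\kappa\rho(K\varepsilon)$ with probability bounded away from zero. This proves (b).

For (c), put $e=\hat h/|\hat h|$, and use primes for the second sample. Given the first sample, the event $|Z_m'+8e|\le1$ has probability bounded away from zero for large $m$, uniformly in $e$. If also $|R_m'(\hat h')|\le1$, then $\Phi_m'(\hat h')\le0$ gives $Z_m'\cdot\hat h'\ge-|\hat h'|$, and hence $e\cdot\hat h'\le|\hat h'|/4$. So, with probability bounded away from zero,
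$$t:=|\hat h|+|\hat h'|\ge\kappa\rho(K\varepsilon)\quad\text{and}\quad|\hat h-\hat h'|\ge t/2. \tag{16}$$

For any $c,c'$, the $i$-th block of $P\Delta(c)-P\Delta(c')$ equals
$$2(c_i'-c_i)P(L_{c'}=i)+2P\big[(x-c_i)(\mathbf 1\{L_c=i\}-\mathbf 1\{L_{c'}=i\})\big].$$
The cluster masses are bounded below near $\mu$. By (12), it follows that
$$|\hat h-\hat h'|\le O_p(\varepsilon)+C\,P\big[(1+|x|)\mathbf 1\{L_{\hat c}\ne L_{\hat c'}\}\big].$$
By (7) and (T), we can fix $R$ so that the region $|x|>R$ contributes at most $t/4$ to the right side whenever $t$ is small. On the event (16), up to a set of vanishing probability, we therefore have
$$t/4\le O_p(\varepsilon)+C(1+R)D_m .$$
Since $\varepsilon=O(r_m)$ and $\rho(K\varepsilon)/r_m\to\infty$, the sequence $D_m/r_m$ is not tight.

The same argument applies to $D_m^*$, with $Z_m=Z$ and $R_m=0$, and with Lemma 1 in place of (12). □

### 7.2 Proof of Thm. 2

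We first record the boundary calculations. Part (a) of the next lemma is the geometric step of Shamir and Tishby (2010), with Lemma 1 replacing their envelope. The Hessian formula in part (b) goes back to Pollard (1982).

**Lemma 4** *Assume (A).*

*(a) If $P$ has a continuous density near $\{\delta_\mu=0\}$, then $s$ is finite, and $d(\mu+tu,\mu+tu')/t\to s(u-u')$ as $t\downarrow0$, locally uniformly in $u,u'$.*

*(b) Under (R), condition (T) holds and $W$ is $C^2$ near $\mu$. Its gradient is $-P\Delta(c)$, and its Hessian $\Gamma(c)$ is given by (1) with $c$ in place of $\mu$.*

*(c) For a finite Gaussian mixture, $\|\Gamma(\mu+h)-\Gamma\|=O(|h|\log^C(1/|h|))$.*

*Proof* (a) Let $u_t\to u$ and $u_t'\to u'$, and restrict attention first to a large ball $|x|\le R$. Up to null sets, partition the ball according to the pair $\{i,j\}$ of nearest centroids of $\mu$. On the part belonging to $\{i,j\}$, put $\ell=|\mu_i-\mu_j|$ and write
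$$x=y+t\theta(\mu_j-\mu_i)/\ell,$$
where $y$ lies on the bisecting hyperplane $H_{ij}$. Then $dx=t\,d\theta\,dS(y)$ and $\delta_\mu(x)=2t\ell|\theta|$. By (7), only a bounded range of $\theta$ contributes. For small $t$, the contributing points lie in a compact set on which $p$ is continuous.

For a third index $l$, the affine function $|y-\mu_l|^2-|y-\mu_i|^2$ is not identically zero on $H_{ij}$, because $\mu_l\ne\mu_j$. Hence, for almost every $(y,\theta)$, the point $x$ eventually belongs to the part $\{i,j\}$ if $y\in F_{ij}$, and eventually does not otherwise. In the first case, only $i$ and $j$ compete for the perturbed label, and
$$|x-\mu_i-tu_{t,i}|^2-|x-\mu_j-tu_{t,j}|^2=2t\big(\ell\theta+a_{ij}(y)\cdot u+o(1)\big). \tag{17}$$
In the limit, the two labels differ on an interval of $\theta$ of length $|a_{ij}(y)\cdot(u-u')|/\ell$. Dominated convergence gives the claimed limit with all integrals restricted to the ball.

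By Lemma 1 and (7), the restricted limits are bounded uniformly in $R$, and the region $|x|>R$ contributes at most $C/R$ to $d/t$. Letting $R\to\infty$ proves (a).

(b) Let $c$ be near $\mu$. The set $\{\delta_c\le t(1+|x|)\}$ meets a ball of radius $r\ge1$ in volume at most $Ctr^n$. Summing over dyadic shells shows that this set has probability $O(t)$ and that, for large $R$,
$$\mathbb E\big[|X|;\ |X|>R,\ \delta_c(X)\le t(1+|X|)\big]\le Ct\int_{\kappa R}^\infty r^ng(r)\,dr. \tag{18}$$
This gives (T). Ties have probability zero, so $\nabla W(c)=-P\Delta(c)$.

Now repeat the calculation in (a) at $c$, applied to $G_c(tu)$. By (17), the ratio $G_c(tu)/t$ tends to $2|\ell\theta+a_{ij}\cdot u|$ for $\theta$ between $0$ and $-a_{ij}\cdot u/\ell$, and to zero elsewhere. The integral of this limit over $\theta$ is $(a_{ij}\cdot u)^2/\ell$. The tails are controlled by (7) and (18). Hence, by (5),
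$$t^{-2}\big(W(c+tu)-W(c)-tu\cdot\nabla W(c)\big)\to\tfrac12u^\top\Gamma(c)u .$$
After subtracting $|u|^2$, these functions of $u$ are concave, because $f_c(x)-|c|^2$ is a minimum of concave functions of $c$. Their gradients therefore converge locally uniformly (Rockafellar 1970, Thm. 25.7). So $\nabla W$ is differentiable at $c$, with derivative $\Gamma(c)$.

It remains to prove that $\Gamma(\cdot)$ is continuous. The cluster masses are Lipschitz in $c$, by (7) and the $O(t)$ bound above. Write the bisector for $c+h$ as a graph over the bisector for $c$. The point above $y$ is within $C|h|(1+|y|)$ of $y$, and the Jacobian is $1+O(|h|)$.

For $|y|\le R$, membership in the face can change only if $\big||y-c_l|^2-|y-c_i|^2\big|\le C|h|R$ for some third index $l$. When $|h|R$ is small, such points have surface measure $O(|h|R^n)$. By another dyadic sum, the region $|y|>R$ contributes at most $C\int_{\kappa R}^\infty r^ng(r)\,dr$ to either face integral. Since $p$ is uniformly continuous on compact sets, $\Gamma(\cdot)$ is continuous.

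(c) Here $p$ is Lipschitz and we may take $g(r)=Ce^{-\kappa r^2}$. The estimates just made bound the difference by $C|h|R^C+Ce^{-\kappa R^2}$. Take $R=\log(1/|h|)$. □

We turn to the theorem, and first assume (2).

*Regular variation.* The convergence in (2) is locally uniform, and $\Psi$ is convex and nonnegative with $\Psi(0)=0$. If $h$ attains $\rho(t)$, then $\psi(2th/|h|)\ge t\rho(t)$. Hence $\Psi(z_0)\ge1$ for some $z_0$. For $K\ge1$, apply (2) to $\psi(Ktz_0)$ at the two scales $t$ and $Kt$. This gives
$$\frac{\rho(Kt)}{\rho(t)}\to\frac{\Psi(Kz_0)}{K\Psi(z_0)}\in[1,\infty).$$
The limit is monotone and multiplicative in $K$, so it equals $K^\beta$ for some $\beta\ge0$. By (9), $\beta\le1$.

*Convergence.* The sequence $r_m=\rho(\varepsilon)$ is therefore admissible, and $\psi_m\to\Psi$. By Lemma 3 and Thm. 1(a), both $T(\varepsilon Z)/r_m$ and $\hat h/r_m$ converge in probability to $U=\nabla\Psi(Z)$. Lemma 4(a) gives (3).

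For small $t$ we have $\rho(2t)\le2^{3/2}\rho(t)$, and $\rho$ is bounded. Thus $\rho(K\varepsilon)\le CK^{3/2}\rho(\varepsilon)$ for all $K\ge1$ and all large $m$. By (14) and (15),
$$D_m/r_m\le C(1+M_m+M_m')^{3/2}.$$
The right side is bounded in $L^{4/3}$, so the expectations converge.

*The singular case.* Assume (R), and let $e\in\ker\Gamma$ be a unit vector. Then $\Phi(Kte)=o(t^2)$ for each $K$, so $\rho(t)/t\to\infty$. Divide the inequality $\Phi(T(\varepsilon Z))\le\varepsilon|Z|\,|T(\varepsilon Z)|$ by $r_m^2$ and pass to the limit. We obtain $U^\top\Gamma U=0$, that is, $U\in\ker\Gamma$.

On $\ker\Gamma$, the seminorm $s$ is a norm. Indeed, $s(u)=0$ makes the boundary term of (1) vanish, and then $u^\top\Gamma u=0$ forces $u=0$.

The vector $U$ is not almost surely constant. Otherwise $\Psi$ would be linear and nonnegative, hence zero, contradicting $\Psi(z_0)\ge1$. So for an independent copy $U'$, the variable $s(U-U')$ is positive with positive probability. It also has $0$ in its support, and is therefore non-constant.

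*Verification of (2).* If $\Phi$ is definable, so are $\rho$ and $\psi$. Then $\rho(2t)/\rho(t)$ and the ratio in (2) have limits in $[0,\infty]$. If the first limit were infinite, we would have $\rho(2^{-l})=O(4^{-l})$, contradicting (9). So it is finite. Since $\psi(tz)\le t|z|\rho(t|z|)$, the second limit is finite too.

If instead $\Phi$ has a positive definite quadratic expansion, then $\rho(t)\sim2t/\lambda_{\min}(\Gamma)$ and $\psi(tz)/t^2\to\frac12z^\top\Gamma^{-1}z$. This gives (2), with $\nabla\Psi(z)=\frac12\lambda_{\min}(\Gamma)\Gamma^{-1}z$. Equation (4) follows by Fubini's theorem and the formula for the mean absolute value of a centered Gaussian. □

### 7.3 Proof of Thm. 3

For (a), it suffices to show that $\hat h=T(\varepsilon Z)+o_p(r_m)$ for admissible $(r_m)$. Lemmas 1 and 4 then apply as before.

Suppose that $\Phi$ is convex. By (6), any subgradient of $\Phi$ at an interior point $\hat h$ equals $-P\Delta(\hat c)$. By (12), this is $\varepsilon Y_m$ with $Y_m=Z+o_p(1)$. Thus $\hat h$ maximizes $\varepsilon Y_m\cdot h-\Phi(h)$ over $B$, so $\hat h/r_m$ satisfies (13). Lemma 3 gives the claim.

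Now assume (R), and let $\varphi$ be convex on a small closed ball $B_N\subset N$. Let $h$ be either $\hat h$ or $T(\varepsilon Z)$. In both cases $h=o_p(1)$ and $\nabla\Phi(h)=\varepsilon(Z+o_p(1))$. Let $\Pi$ be the orthogonal projection onto $N$, and write $h=u+v(u)+w$ with $u=\Pi h$ and $w\in N^\perp$. Since $\nabla\varphi(u)=\nabla\Phi(u+v(u))$ and $\Phi$ is $C^2$,
$$\varepsilon(Z+o_p(1))=\nabla\varphi(u)+\Gamma w+o_p(|w|).$$
Projecting first onto $N^\perp$ and then onto $N$ gives
$$w=\varepsilon\Gamma^+Z+o_p(\varepsilon),\qquad\nabla\varphi(u)=\varepsilon(\Pi Z+o_p(1)),$$
where $\Gamma^+$ is the pseudoinverse.

For $y\in N$, put $\varphi^*(y)=\max_{u'\in B_N}\{y\cdot u'-\varphi(u')\}$. Because $|u'|\le|u'+v(u')|$, we have $0\le\varphi^*(y)\le|y|\rho(|y|)$. By convexity of $\varphi$, the point $u$ is a subgradient of $\varphi^*$ at $\nabla\varphi(u)$. Lemma 3, applied on $N$ to $\varphi^*(\varepsilon y)/(\varepsilon r_m)$, shows that the two values of $u$ differ by $o_p(r_m)$. This step is void if $N=\{0\}$. Since $v$ is Lipschitz and $\varepsilon=O(r_m)$ by (9), the two values of $h$ also differ by $o_p(r_m)$.

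If $\Phi$ is definable and $\dim N=1$, then $\varphi'$ is continuous and definable, so it is monotone on each side of $0$ near $0$. As $\varphi'(0)=0$ and $\varphi>0$ away from $0$, it is nondecreasing on both sides. Hence $\varphi$ is convex near $0$.

For (b), recall that $\Phi$ has finitely many critical values. After shrinking $B$, its only critical point is therefore $0$. Choose definably a point $h(t)$ of largest norm in $\{h\in B:|\nabla\Phi(h)|\le t\}$. Then $h(t)\to0$ as $t\to0$, and for small $t$ its coordinates are $C^1$ and monotone. Consequently,
$$\Phi(h(t))=\int_0^t\nabla\Phi(h(\tau))\cdot h'(\tau)\,d\tau\le\sqrt{nk}\;t\,|h(t)| .$$
Thus $|h(t)|\le\rho(\sqrt{nk}\,t)$. Equation (12), regular variation of $\rho$, and (15) give the result. □

### 7.4 Proof of Thm. 4

The following lemma is proved in the appendix.

**Lemma 5** *For a finite mixture of non-degenerate Gaussians, $W$ is definable on the set of configurations with distinct centroids.*

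*Local optima.* A strict local optimum has distinct centroids, since moving a duplicate cannot increase $W$. So (A) and (R) hold, and Thm. 2 applies.

If $\Gamma$ is invertible, the limit (4) is non-constant because $s\not\equiv0$. Indeed, $p>0$, some face $F_{ij}$ has positive measure, and $a_{ij}\cdot u=|\mu_i-\mu_j|^2$ when $u_i=u_j=\mu_i-\mu_j$.

If $e\in\ker\Gamma$ is a unit vector, Lemma 4(c) gives $\Phi(\tau e)=O(\tau^3\log^C(1/\tau))$. Hence $\rho(t)\ge t^{1/2+o(1)}$, and $\beta\le1/2$.

*Localization.* Let $\mathcal M$ be the set of global optima. Since $P$ has infinite support, fewer than $k$ distinct centroids cannot attain $\inf W$. By Fatou's lemma, every minimizing sequence is therefore bounded. So $\mathcal M$ is nonempty and compact, and $W$ is bounded away from its minimum outside any neighborhood of $\mathcal M$.

With probability $1-O(1/m)$ we have $P_m|x|^2\le\mathbb E|X|^2+1$. A global empirical minimizer $\hat c$ then has a centroid in a ball of fixed radius $R$, because $\min_i|c_i|\le|x|+f_c(x)^{1/2}$ and $\hat W(\hat c)\le P_m|x|^2$. Enlarge $R$ so that the same holds for $\mathcal M$. The corresponding functions $f_c$ have envelope $(|x|+R)^2$. By (10) and Markov's inequality,
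$$\Pr(\operatorname{dist}(\hat c,\mathcal M)>\eta)=O(1/m)\quad\text{for every }\eta>0. \tag{19}$$

*Cases 1 and 2.* Choose $B$ so small that $\bar d=d$ on $\mu+B$, which is possible by (15). By (19), $\bar D_m$ agrees with a version of $D_m$ outside an event of probability $O(1/m)$. Both variables are at most $1$, and $r_m\ge\kappa m^{-1/2}$. So the limit law and the limit of the expectations carry over.

*Case 3.* On a compact neighborhood of $\mathcal M$, the functions $f_c$ are Lipschitz in $c$ with a square-integrable constant. Hence $c\mapsto\mathbb G_mf_c$ converges weakly to a continuous Gaussian process $\mathbb G$ (van der Vaart 1998, Example 19.7). Optimality of $\hat c$ gives $\mathbb G_mf_{\hat c}\le\min_{c\in\mathcal M}\mathbb G_mf_c$. Together with (19), this shows that in any joint subsequential limit $(c^*,\mathbb G)$, the point $c^*$ minimizes $\mathbb G$ over $\mathcal M$.

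Work modulo relabeling. If $c,c'\in\mathcal M$ and $f_c-f_{c'}$ has variance zero, then $f_c=f_{c'}$ everywhere, since the means agree and $P$ has full support. Comparing zero sets gives $c=c'$. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer (Kim and Pollard 1990, Lemma 2.6). Thus $\hat c\to c^*$ in distribution. Since $\bar d$ is bounded, and continuous at configurations with distinct centroids, both the law and the mean of $\bar D_m$ converge.

The point $c^*$ is not constant, because $\mathbb G(c)-\mathbb G(c')$ takes both signs with positive probability. Distinct optima give distinct partitions, because centroids are cluster means. Hence $\bar d(c^*,c^{*\prime})$ is positive with positive probability. It also has $0$ in its support, so it is non-constant. □

### 7.5 Calculations for the Examples

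Let $p$ be an even continuous density on the line, and put $A(\theta)=\mathbb E|X-\theta|$ and $a=A(0)$. Then $A'(0)=0$ and $A''=2p$. For $\mu=(-a,a)$ and $c=(\theta-y,\theta+y)$ with $y>0$, we have $f_c(x)=(|x-\theta|-y)^2$. Hence
$$W(c)-W(\mu)=\chi(\theta)+(y-A(\theta))^2,\qquad\chi(\theta)=a^2+\theta^2-A(\theta)^2. \tag{20}$$
Suppose that $\chi$ has a strict minimum at $0$. Writing (12) in these coordinates gives $\hat y-A(\hat\theta)=O_p(\varepsilon)$, and then
$$\chi'(\hat\theta)=\varepsilon(\zeta+o_p(1)),\qquad D_m=(p(0)+o_p(1))\,|\hat\theta-\hat\theta'|, \tag{21}$$
where $\zeta\sim\mathcal N(0,4W(\mu))$ is the sum of the two coordinates of $Z$.

*Example 1.* Using $(1+\sigma)^2=2\pi\sigma$, we find
$$a=\sqrt\sigma,\qquad p(0)=\frac1{2\sqrt\sigma},\qquad p''(0)=-\frac{2\pi-3}\sigma\,p(0),\qquad W(\mu)=(\pi-2)\sigma .$$
Since $A(\theta)=a+p(0)\theta^2+p''(0)\theta^4/12+O(\theta^6)$,
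$$\chi(\theta)=\frac{\pi-3}{6\sigma}\,\theta^4+O(\theta^6).$$
The function $\chi$ is analytic, and substituting its derivative into (21) gives the stated limit.

*Example 2.* Let all five components have covariance $\tau^2I_2$. Put weight $\lambda\tau$ at the origin, where $\lambda\in[0,1]$, and divide the rest equally among the means $(\pm a,\pm a)$. Choose $a=a(\lambda,\tau)>0$ so that $\mathbb E|X_1|=1$. Then the points $(\pm1,\pm1)$ are the means of the four quadrants, so they form a critical point $\mu$. Set
$$I=4\int_0^\infty(y-2)^2p(0,y)\,dy,\qquad J=4\int_0^\infty y^2p(0,y)\,dy .$$
As $\tau\to0$, we have $a\to1$, $I\to8\lambda/\sqrt{2\pi}$ and $J\to0$, uniformly in $\lambda$. By continuity, we can fix $\tau$ and $\lambda$ with $J<I=1$.

Write the displacement of the centroid $(i,j)\in\{\pm1\}^2$ as
$$\big(i(v_0+iv_1+jv_2+ijv_3),\ \ j(w_0+iw_1+jw_2+ijw_3)\big).$$
With $\bar y=y-1$, equation (1) becomes
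$$\tfrac12u^\top\Gamma u=\sum_{l=0}^3(v_l^2+w_l^2)-4\int_0^\infty\Big[(\bar yw_1-v_1)^2+(\bar yv_2-w_2)^2+(\bar yw_3-v_3)^2+(\bar yv_3-w_3)^2\Big]p(0,y)\,dy .$$
By Cauchy–Schwarz, the subtracted form in $(v_l,w_l)$ has eigenvalues at most $(I+J)/2<1$ for $l=1,2$. For $l=3$, its eigenvalues are $I$ and $J$. So $\Gamma$ is positive semidefinite, and its kernel is spanned by the vector $e$ with $v_3=w_3=1$ and all other coefficients zero.

The centroids of $\mu+te$ are $\pm(1+t)(1,1)$ and $\pm(1-t)(1,-1)$. Let $\xi=|X_1+X_2|$ and $\eta=|X_1-X_2|$. On the positive quadrant, they have the symmetric density $q(\xi,\eta)=2p(\frac{\xi+\eta}2,\frac{\xi-\eta}2)$. Direct substitution gives
$$\Phi(te)=2t^2-\mathbb E\big|(1+t)\xi-(1-t)\eta-4t\big|+\mathbb E|\xi-\eta| .$$
For $0\le t<1$, differentiating twice yields
$$\frac{d^2}{dt^2}\Phi(te)=4-\frac8{(1+t)^3}\int_0^\infty(\eta-2)^2\,q\Big(\frac{(1-t)\eta+4t}{1+t},\eta\Big)\,d\eta .$$
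At $t=0$ this equals $4-4I=0$. By symmetry of $q$, its right derivative there is
$$8\int_0^\infty\frac d{d\eta}\big[(\eta-2)^3q(\eta,\eta)\big]\,d\eta=128\,p(0,0).$$
Since $\Phi(te)$ is even in $t$, it equals $\frac{64}3p(0,0)|t|^3+O(t^4)$.

For small $t$ and small $w\perp e$,
$$\Phi(te+w)\ge\Phi(te)-|\nabla\Phi(te)|\,|w|+\kappa|w|^2 .$$
Lemma 4(c) gives $|\nabla\Phi(te)|^2=o(|t|^3)$. Hence $\Phi(h)\ge\kappa|h|^3$ near $0$, so $\mu$ is a strict local optimum and $\rho(t)$ has exact order $t^{1/2}$. By definability, $\rho(t)/t^{1/2}$ has a positive finite limit. Thm. 2 gives the claim. □

### 7.6 Proof of Thm. 5

Let $\chi$ be even and $C^2$, positive away from $0$, with $\chi(0)=\chi''(0)=0$. On a small interval around $0$, define $p=\frac12\big(\sqrt{1+\theta^2-\chi(\theta)}\big)''$, so that $p(0)=1/2$. Extend $p$ to an even, continuous, compactly supported density with $\mathbb E|X|=1$.

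The functions $A(\theta)$ and $\sqrt{1+\theta^2-\chi(\theta)}$ have the same value and slope at $0$, and the same second derivative near $0$. So (20) and (21) hold locally with the prescribed $\chi$.

For (a), take $\chi(\theta)=|\theta|^{1+1/(2\alpha)}$ and solve (21) for $\hat\theta$.

For (b), choose a continuous function $q:(0,1]\to[3,5]$ with the following property: for each $j\in\{3,5\}$, it equals $j$ on a sequence of intervals $[x_l/l,\,lx_l]$ with $x_l\to0$. Define $\chi$ by
$$\chi'(\theta)=\exp\Big(-\int_\theta^1q(x)\,\frac{dx}x\Big)\qquad(0<\theta\le1).$$
Then $0\le\chi''(\theta)\le5\theta^2$, so $\chi$ has the required properties.

Fix $j$, and choose $m_l$ with $m_l^{-1/2}/\chi'(x_l)\to1$. Then $\sqrt{m_l}\,\chi'(x_lu)\to u^j$ for every $u$. As $\chi'$ is increasing, (21) gives
$$D_{m_l}/x_l\xrightarrow{\ d\ }\tfrac12\big|\zeta^{1/j}-\zeta'^{1/j}\big| ,$$
where $\zeta'$ is an independent copy of $\zeta$. Any limit law of $D_m/r_m$ must therefore be a nonnegative multiple of this law, both for $j=3$ and for $j=5$. The logarithms of the two tail probabilities at $t$ have orders $-t^6$ and $-t^{10}$. So both multiples must be zero. □

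## 8 Conclusions

At a strict local optimum, the leading behavior of *k*-means instability is determined by the response of the population problem to a Gaussian linear perturbation. This holds without a density and without a Hessian. The familiar $\sqrt m$ law is the case in which the response is linear. For Gaussian mixtures a non-degenerate limit law always exists, and a singular Hessian lowers the exponent from $1/2$ to at most $1/4$.

Two questions remain open. For arbitrary fixed points of the algorithm with a non-convex reduced objective, Thm. 3 gives only an upper bound, and a limit law may depend on the initialization. Our results also concern a fixed distribution, so they do not describe the finite-sample transition between regimes when $\Gamma$ is nearly singular.

## 9 Appendix - Proof of Lemma 5

Speissegger (1999) constructs an o-minimal expansion of the real field, its Pfaffian closure, with the following property. Let $U$ be a definable connected open set, and let a $C^1$ function $f$ on $U$ satisfy $\partial_if(x)=\Lambda_i(x,f(x))$ with definable $C^1$ functions $\Lambda_i$. Then $f$ is definable. We work in this structure, which contains $\exp$.

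It follows that any $C^1$ function with definable gradient on a definable open set is definable. Indeed, the gradient is $C^1$ on a dense definable open subset with finitely many components. Speissegger's theorem applies on each component, and the remaining values are determined by continuity.

We claim that, for all $n$ and $r$ and every polynomial $q$, the function
$$\mathcal J(a_1,b_1,\dots,a_r,b_r)=\int_{\mathbb R^n}q(x)\,e^{-|x|^2/2}\prod_{l=1}^r\mathbf 1\{a_l\cdot x\le b_l\}\,dx$$
is definable. The proof lowers the dimension by differentiation, as in the classical reduction formula of Plackett (1954). One-dimensional Gaussian integrals were treated in the Pfaffian closure by Kaiser and Ruppert (2017).

We use induction on $n$ and, for fixed $n$, on $r$. The cases $n=0$ and $r=0$ are trivial. Suppose that some $a_l$ vanishes, or that two of the vectors $(a_l,b_l)$ are proportional. Then either a constraint is redundant or $\mathcal J=0$. These cases are described by semialgebraic conditions and are covered by the induction on $r$.

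On the remaining open set of parameters, the $r$ hyperplanes are distinct, so each meets the others in a set of surface measure zero. Let $E_l$ be the part of the $l$-th hyperplane that satisfies the other constraints. The change of variables in Lemma 4 and dominated convergence show that $\mathcal J$ has the continuous partial derivatives
$$\frac{\partial\mathcal J}{\partial b_l}=\frac1{|a_l|}\int_{E_l}q(x)\,e^{-|x|^2/2}\,dS,\qquad\nabla_{a_l}\mathcal J=-\frac1{|a_l|}\int_{E_l}x\,q(x)\,e^{-|x|^2/2}\,dS .$$

Choose semialgebraically a matrix $O(a_l)$ whose columns are an orthonormal basis of $a_l^\perp$, and substitute $x=b_la_l/|a_l|^2+O(a_l)y$. Then $|x|^2=b_l^2/|a_l|^2+|y|^2$. Expanding the polynomial in monomials of $y$ writes each derivative as a finite sum of integrals of the same type in dimension $n-1$, with definable coefficients and semialgebraic parameters. By induction, $\nabla\mathcal J$ is definable. Hence so is $\mathcal J$.

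Finally, $W(c)$ is a weighted sum, over mixture components and clusters, of Gaussian integrals of $|x-c_i|^2$ over polyhedra whose coefficients are polynomial in $c$. A fixed affine change of variables for each component expresses these integrals through functions $\mathcal J$, with coefficients polynomial in $c$. □
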